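# The Number of Features Needed for Lossless Translation-Invariant Preprocessing of Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider images with $n$ real entries and cyclic boundary conditions, where exactly $r\ge 1$ of the side lengths are even. A continuous preprocessor that identifies whole-pixel translates, and no other images, needs $(2-2^{-r}+o(1))\,n$ outputs. That many suffice. For planar images with both sides even, the number is $7n/4$ to leading order. The lower bound extends to continuous translations of band-limited images. The upper bound is an existence result for whole-pixel translations.

## Field of the Work

This work concerns the dimension of invariant feature maps for kernel-based methods and other learning machines.

## Background

Burges proposed making a kernel machine invariant by replacing each image with a list of invariants and then applying an ordinary kernel (see C.J.C. Burges, *Incorporating invariances by preprocessing for kernel-based methods*, EP 0 867 831 A2, 1998). He counted the local integrals of the symmetry generators and found that each independent generator removes one variable. The preprocessed image is then smaller than the original.

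That count is local. Burges's integrals for an interpolated shift contain logarithms and arguments of Fourier coefficients, so they are singular where a coefficient vanishes. The corresponding global question is how many outputs a translation-invariant preprocessor needs if it must be continuous everywhere and must keep distinct patterns distinct.

## Summary of the Results

We answer this question to leading order for every cyclic pixel array with at least one even side, in any dimension and with any number of channels.

With $r$ even sides, the shifts by half a side fix a subspace of dimension $n/2^r$. In the answer, each of these dimensions costs one feature and each remaining dimension costs two.

## Detailed Description

We assume familiarity with basic stable homotopy theory and commutative algebra. Cyclic groups are written $\mathbb Z/N$, and $\mathbb Z_2$ denotes the 2-adic integers. The unit sphere of a representation $C$ is $S(C)$.

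### Introduction

**Definition:** Let a compact Lie group $G$ act orthogonally on $V=\mathbb R^n$. A *lossless preprocessor* is a continuous map $\Phi:V\to\mathbb R^M$ such that $\Phi(x)=\Phi(y)$ if and only if $y\in Gx$. The least possible $M$ is denoted $e(G,V)$.

**Theorem 1:** Let $G=\mathbb Z/N_1\times\dots\times\mathbb Z/N_m$ act by translation on the space $V$ of $c$-channel images, so that $n=cN_1\cdots N_m$. Suppose that exactly $r\ge1$ of the $N_i$ are even. Then

$$(2-2^{-r})n-C_r\log^2 n\;\le\; e(G,V)\;\le\;(2-2^{-r})n+C_r\sqrt{n\log n},\tag{1}$$

where $C_r$ depends only on $r$. The upper bound is attained by a piecewise linear map.

The best published upper bounds known to us have leading term $2n$. For cyclic groups on complex signals, see J. Cahill, A. Contreras and A. Contreras-Hip, *Complete set of translation invariant measurements with Lipschitz bounds*, arXiv:1903.02811. For general groups, see N. Dym and S.J. Gortler, *Low-dimensional invariant embeddings for universal geometric learning*, arXiv:2205.02956, and J. Cahill, J.W. Iverson, D.G. Mixon and D. Packer, *Group-invariant max filtering*, arXiv:2205.14039.

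Lower bounds for polynomial invariants over algebraically closed fields come from local cohomology (see E. Dufresne and J. Jeffries, *Adv. Math.* 270, 2015). Lower bounds for phase retrieval come from non-immersion theorems (see T. Heinosaari, L. Mazzarella and M.M. Wolf, *Comm. Math. Phys.* 318, 2013).

The closest predecessor of our lower bound is Davis's theorem that $\mathbb{RP}^d$ needs $2d-O(\log d)$ dimensions to immerse (see D.M. Davis, A strong non-immersion theorem for real projective spaces, *Ann. of Math.* 120, 1984). It corresponds to $r=1$. We follow Davis in using Euler classes in a complex oriented cohomology theory. Lemmas 2 and 5 are what allow arbitrary $r$.

The upper bound uses Weber's embedding theorem and a method of Stolz, both cited below.

### Comparing Two Images

**Definition:** Let $U(G,V)=\{(x,y):y\notin Gx\}$. A *comparator* with $M$ outputs is a continuous map $F:U(G,V)\to\mathbb R^M\setminus\{0\}$ satisfying

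$$F(gx,g'y)=F(x,y)=-F(y,x)\qquad(g,g'\in G).\tag{2}$$

The least possible $M$ is denoted $\operatorname{cmp}(G,V)$.

A lossless preprocessor gives the comparator $\Phi(x)-\Phi(y)$, so $\operatorname{cmp}\le e$.

For the converse we use Weber's theorem (see C. Weber, *Comment. Math. Helv.* 42, 1967). It states that a compact polyhedron $K$ of dimension $d$ embeds piecewise linearly in $\mathbb R^M$ if $2M\ge3(d+1)$ and there is a map $(K\times K)\setminus\text{diagonal}\to S^{M-1}$ that is odd under exchange of the factors.

**Lemma 1:** If $G$ is finite and $M\ge\max(\operatorname{cmp}(G,V),3n/2)$, there is a piecewise linear lossless preprocessor with $M+1$ outputs.

**Proof:** Take an invariant convex polytope with $0$ in its interior, and let $K$ be its boundary modulo $G$. This is a polyhedron of dimension $n-1$. The comparator supplies the odd map, so there is a piecewise linear embedding $u:K\to\mathbb R^M$. For $x$ on the boundary and $\lambda\ge0$, put $\Phi(\lambda x)=\lambda\,(1,u(Gx))$. ∎

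### A Simple Example: The 2 by 2 Image

A one-channel $2\times2$ image has four real Fourier coefficients $x_0,\dots,x_3$. A nontrivial translation changes the signs of two of $x_1,x_2,x_3$. The map

$$\Phi(x)=(x_0,\;x_1^2-x_3^2,\;x_2^2-x_3^2,\;x_1x_2x_3)\tag{3}$$

is lossless. Indeed, with the two differences fixed, $(x_1x_2x_3)^2$ is strictly increasing in $x_3^2$. Hence $\Phi$ determines all the squares, and the product determines the signs up to translation.

With $c$ channels one might hope for about $4c$ outputs. Applying (3) to each channel, however, forgets how the channels are aligned, and Theorem 1 says that about $7c$ outputs are needed. Two questions follow. Why does alignment cost so much? Why do the many further translations of a large image add so little to that cost? The next two sections answer them in turn.

### A No-Go Theorem

**Theorem 2:** Let $A=(\mathbb Z/2)^r$ with $r\ge1$. Suppose that $V$ contains every real character of $A$ at least $2k$ times, where $k\ge2$. Then

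$$\operatorname{cmp}(A,V)\ge 2(2^{r+1}-1)k-O_r(\log^2k).\tag{4}$$

We first fix notation. Put $h=r+1$ and $Q=A\times\mathbb Z/2$. The character group $\Psi\cong\mathbb F_2^h$ of $Q$ has a basis $\psi_1,\dots,\psi_h$ in which $\psi_1,\dots,\psi_r$ are characters of $A$ and $\psi_h=\sigma$ is the sign character of the last factor. Let $\Psi_i$ be the span of $\psi_1,\dots,\psi_i$.

For $\psi=\sum\varepsilon_i\psi_i$ with $\varepsilon_i\in\{0,1\}$, let $\ell_\psi=\sum\varepsilon_it_i\in\mathbb Z[t_1,\dots,t_h]$. Define

$$w=t_h,\qquad f_i=\prod_{\psi\in\Psi_i\setminus\Psi_{i-1},\ \psi\ne\sigma}\ell_\psi,\qquad \Delta=f_1\cdots f_h,\qquad \Pi=w\Delta.\tag{5}$$

Put $D=\deg\Delta=2^h-2$ and $I_k=(f_1^k,\dots,f_h^k)$.

Each $f_i$ is monic in $t_i$ and involves no later variable. Thus the $f_i$ form a regular sequence over any coefficient ring, and the quotient by $I_k$ is free of finite rank over that ring.

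The proof turns a comparator into a 2-adic divisibility statement modulo $I_k$, and then shows that this statement fails when there are too few outputs.

#### The Relation with Formal Groups

Let $E$ be the Lubin–Tate theory of a height $h$ formal group over $\mathbb F_2$. It is an even periodic commutative ring spectrum with $E^0=\mathbb Z_2[[u_1,\dots,u_{h-1}]]$ (see P. Goerss and M. Hopkins, *Moduli spaces of commutative ring spectra*, 2004).

Regard $Q$ as the 2-torsion of $T=(S^1)^h$. Extend each $\psi$ to the character of $T$ with exponents $\varepsilon_i$, and let

$$z_\psi\in E^0(BT)=E^0[[z_1,\dots,z_h]]$$

be its Euler class. We use two known facts.

**(a)** The ring $R$ of level-2 structures is a quotient of $E^0(BT)$. It is a complete regular local ring with residue field $\mathbb F_2$ and regular parameters $z_1,\dots,z_h$. Over $R$, the 2-series of the formal group satisfies

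$$[2](X)=\text{unit}\cdot\prod_{\psi\in\Psi}(X-z_\psi)$$

(see V.G. Drinfeld, Elliptic modules, *Mat. Sbornik* 94, 1974, Proposition 4.3).

**(b)** Let $\Lambda$ be a commutative ring spectrum with even homotopy, and let $y\in\pi_0\Lambda$ be a non-zero-divisor. Then the $\Lambda$-module $\Lambda/y$ has a unital product (see N.P. Strickland, Products on $MU$-modules, *Trans. AMS* 351, 1999, Section 3).

By (a), the map $\psi\mapsto z_\psi$ is a homomorphism into the formal group over $R$. Writing $\sim$ for equality up to a unit of $R$, we obtain

$$z_\psi-z_\chi\sim z_{\psi+\chi},\qquad 2\sim\prod_{\psi\ne0}z_\psi.\tag{6}$$

The $z_\psi$ with $\psi\neq0$ have distinct nonzero linear terms, so they are pairwise non-associate primes. They are nonlinear in the $z_i$. The next lemma straightens all of them at once.

**Lemma 2:** There is an isomorphism $R\cong\mathbb Z_2[[t_1,\dots,t_h]]/(2-\Pi)$ under which $z_\psi\sim\ell_\psi$ for every $\psi\ne0$.

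**Proof:** We choose $t_i\sim z_i$ successively so that $z_\chi$ divides $\ell_\chi$ for all $\chi\in\Psi_i$. Start with $t_1=z_1$.

Given $t_1,\dots,t_i$, let $p$ be the Lagrange polynomial over the fraction field of $R$ with $p(z_\chi)=\ell_\chi$ for $\chi\in\Psi_i$. We claim that $p\in R[X]$.

Since $R$ is factorial, (6) shows that it suffices to check integrality at the primes $z_\psi$ with $0\ne\psi\in\Psi_i$. In the localization at $z_\psi$, group the nodes into pairs $\{z_\chi,z_{\chi+\psi}\}$. Nodes in different pairs differ by units. Within a pair, the nodes differ by a unit times $z_\psi$, and the values differ by

$$\ell_\chi-\ell_{\chi+\psi}\equiv\ell_\psi\pmod 2.$$

This is divisible by $z_\psi$, because both $\ell_\psi$ and $2$ are. Each pair therefore has an integral linear interpolant. The Chinese remainder theorem combines these interpolants and proves the claim.

Put $t_{i+1}=p(z_{i+1})$. Since $p(0)=0$ and $p(z_1)=z_1$, the linear coefficient of $p$ is a unit, and so $t_{i+1}\sim z_{i+1}$. For $\chi\in\Psi_i$ we have

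$$\ell_{\psi_{i+1}+\chi}\equiv p(z_{i+1})-p(z_\chi)\pmod 2,$$

which is divisible by $z_{\psi_{i+1}+\chi}$. This completes the induction.

The $t_i$ are regular parameters, so no $\ell_\psi$ with $\psi\ne0$ lies in the square of the maximal ideal. Hence $\ell_\psi\sim z_\psi$, and $2=u\Pi$ for a unit $u$. By Hensel's lemma, $u$ has a root of the odd order $2^h-1$. Multiplying every $t_i$ by this root gives $2=\Pi$.

The resulting surjection $\mathbb Z_2[[t]]/(2-\Pi)\to R$ is between regular local rings of dimension $h$, so it is an isomorphism. ∎

**Lemma 3:** In the setting of Theorem 2, suppose there is a comparator with $2q$ outputs, where $q\ge k$. Then for every $\beta\ge0$,

$$w^{q-k}\,\Pi^\beta\in I_k+2^\beta\mathbb Z_2[t].\tag{7}$$

**Proof:** *A family of image pairs.* Put

$$C_i=\bigoplus_{\psi\in\Psi_i\setminus\Psi_{i-1}}\mathbb C^k\otimes\psi,\qquad Y=S(C_1)\times\dots\times S(C_h).$$

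As real representations of $A$, each of $C_1\oplus\dots\oplus C_r$ and $C_h$ embeds in $V$. A point of $Y$ thus gives two vectors $\mu,\delta\in V$, and we form the pair $(\mu+\delta,\mu-\delta)$.

This pair lies in $U(A,V)$. To see this, suppose that $\mu-\delta=g(\mu+\delta)$. Projecting onto the eigenspaces of $g$ gives $g\mu=\mu$ and $g\delta=-\delta$. If $g\ne1$, take the least $i$ with $\psi_i(g)=-1$. Then $g$ acts by $-1$ on $C_i$, where $\mu$ has a nonzero component, which is impossible. If $g=1$, then $\delta=0$, which is also impossible.

The last factor of $Q$ exchanges the two images. The comparator therefore gives a $Q$-map $Y\to S(\mathbb C^q\otimes\sigma)$. Consequently $z_\sigma^q=0$ in $E^0(Y_{hQ})$, where $Y_{hQ}$ is the Borel construction.

*Passage to $R$.* Let $\Lambda$ be the function spectrum $E^{BT_+}$. We have $Y_{hQ}=(T/Q\times Y)_{hT}$, and $T/Q$ is the product of the unit circles of the squared coordinate characters of $T$. By the Gysin sequences, the $\Lambda$-module $E^{(Y_{hQ})_+}$ is the smash product of the modules $\Lambda/y$, where $y$ runs through

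$$[2](z_1),\dots,[2](z_h),\ \operatorname{eu}(C_1),\dots,\operatorname{eu}(C_h).\tag{8}$$

Here $\operatorname{eu}$ denotes the Euler class.

The kernel of $\pi_0\Lambda\to R$ has $h$ generators $g_1,\dots,g_h$, since the two rings are regular of dimensions $2h$ and $h$. By Lemma 2, the $g_i$ and the $\operatorname{eu}(C_i)$ together form a system of parameters, hence a regular sequence. Let $\mathcal N$ be the smash product of all the $\Lambda/g_i$ and $\Lambda/\operatorname{eu}(C_i)$. Then

$$\pi_0\mathcal N=R/(f_1^k,\dots,f_r^k,w^kf_h^k),$$

and $\mathcal N$ has a unital product by (b).

Every $y$ in (8) vanishes in $\pi_0\mathcal N$, so the unit $\Lambda\to\mathcal N$ extends over each $\Lambda/y$. Multiplying these extensions shows that the unit factors through $E^{(Y_{hQ})_+}$. Thus $w^q=0$ in $\pi_0\mathcal N$. Since $f_1^k,\dots,f_r^k,w$ is a regular sequence in $R$, we may cancel $w^k$ and obtain $w^{q-k}\in I_kR$.

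*Divisibility.* It follows that $w^{q-k}=(2-\Pi)x$ for some $x$ in the graded torsion-free ring $\mathbb Z_2[t]/I_k$. Compare homogeneous components. Those of $x$ below degree $q-k$ vanish. If $x^{(i)}$ is the component of degree $q-k+i(D+1)$, then

$$2x^{(0)}=w^{q-k},\qquad 2x^{(i)}=\Pi x^{(i-1)}.$$

Hence $w^{q-k}\Pi^\beta=2^{\beta+1}x^{(\beta)}$. ∎

#### Powers of Two

We can calculate directly when the multiplicity is one more than a power of two.

**Lemma 4:** If $\rho$ is a power of two, then $w^{D\rho-1}\notin I_{\rho+1}$ over $\mathbb F_2$.

**Proof:** Put $s=2^r$, $d=f_1\cdots f_r$, and

$$P(w)=wf_h=\prod_{\chi\in\Psi_r}(w+\ell_\chi).$$

The derivative of $P$ at each root is $d$. Expand rational functions of $w$ at infinity. The coefficient of $w^{-1}$ in $w^a/P$ is $\sum_\chi\ell_\chi^a/d$. For $a=s-1$ this coefficient is $1$, so $\sum_\chi\ell_\chi^{s-1}=d$. Squaring shows that for $a=2s-2=D$ the coefficient is $d$.

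The constant term of $w^{D+1}/P$ is therefore $d$. In characteristic two, the constant term of its $\rho$-th power is $d^\rho$. Equivalently, the remainder of $w^{(D+1)\rho-1}$ on division by $P^\rho$ has coefficient $d^\rho$ at $w^{s\rho-1}$.

By regularity, $d^\rho\notin(f_1^{\rho+1},\dots,f_r^{\rho+1})$. Thus

$$w^{(D+1)\rho-1}\notin(f_1^{\rho+1},\dots,f_r^{\rho+1},w^\rho f_h^\rho).$$

The ideal on the right contains $w^\rho I_{\rho+1}$, and the lemma follows. ∎

#### Raising the Order of a Pole

To connect an arbitrary multiplicity with these special ones, we differentiate.

Fix $\beta\ge1$ and let $B=(\mathbb Z/2^\beta)[t_1,\dots,t_h]$. An *operator of order at most $N$* is a sum $\sum_{|\alpha|\le N}b_\alpha\partial^{[\alpha]}$, where $b_\alpha\in B$ and $\partial^{[\alpha]}=\partial^\alpha/\alpha!$ is the divided derivative. These operators act on every localization of $B$. Their orders add under composition and are preserved by linear changes of coordinates.

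The next lemma is a functional equation of Bernstein–Sato type with a bound on the power of two that is lost. Its logarithmic loss resembles that in $p$-adic pole reduction (e.g., see K.S. Kedlaya, *J. Ramanujan Math. Soc.* 16, 2001).

**Lemma 5:** For each $h\ge0$ there is an integer $\Gamma_h\ge1$ with the following property. For every nonzero linear form $\psi$ in $h$ variables over $\mathbb F_2$, choose any linear lift $\ell_\psi$ over $\mathbb Z_2$ and an integer $\nu_\psi$. Put

$$F=\prod_\psi\ell_\psi^{\nu_\psi},\qquad \Pi=\prod_\psi\ell_\psi.$$

Suppose that $j\ge\beta$ and $J\ge1$, and that every nonzero subspace $X$ of forms satisfies

$$\Gamma_h\,j\le\Big|\sum_{0\neq\psi\in X}\nu_\psi\Big|\le J.\tag{9}$$

Then there are an operator $\mathcal P$ of order at most $\Gamma_hj$ and an integer $v\le h(h+\log_2J)$ such that $\mathcal PF=2^vF\,\Pi^{-j}$ in $B[1/\Pi]$.

**Proof:** We use induction on $h$. The case $h=0$ is trivial. Write $F'=F\Pi^{-j}$.

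If $m$ and $\ell$ lift the same form, the binomial expansion of $m=\ell+2y$ terminates modulo $2^\beta$. This gives

$$m^{\nu+\beta}\in\ell^\nu B\qquad\text{for every }\nu\in\mathbb Z.\tag{10}$$

*A hyperplane of forms.* Fix a subspace $X$ of dimension $h-1$. Let $F_X$ and $\Pi_X$ be the products of the factors of $F$ and $\Pi$ indexed by $X$. Choose new lifts $m_\psi$, for $\psi\in X$, that involve only $h-1$ suitably chosen coordinates.

Apply the induction hypothesis to $\prod_X m_\psi^{\nu_\psi+\beta}$, with $3j$ and $2J$ in place of $j$ and $J$. This is permitted once $\Gamma_h\ge3\Gamma_{h-1}+2^h$. By (10),

$$\prod_Xm_\psi^{\nu_\psi+\beta}\in BF_X,\qquad F_X\Pi_X^{-j}\in B\prod_Xm_\psi^{\nu_\psi+\beta-3j}.$$

We therefore obtain an operator $\mathcal P_X$ of order at most $N=3\Gamma_{h-1}j$ with

$$\mathcal P_XF_X=2^{v'}F_X\Pi_X^{-j},\qquad v'\le(h-1)(h+\log_2J).$$

We may use the same $v'$ for every $X$.

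Put $H=F/F_X$ and $u_X=\Pi/\Pi_X$. The product rule gives $H\,\partial^{[\alpha]}(H^{-1})\in u_X^{-|\alpha|}B$. Thus the operator $u_X^NH\mathcal P_XH^{-1}$ has polynomial coefficients. It sends $F$ to $2^{v'}u_X^{N+j}F'$.

*Combining the hyperplanes.* At a nonzero point over $\overline{\mathbb F}_2$, the vanishing forms make up a proper subspace. That subspace lies in some $X$, and then $u_X$ does not vanish at the point. By the Nullstellensatz, and Nakayama's lemma in each degree, the ideal generated by the $u_X$ contains all monomials of some degree $a$ that depends only on $h$.

The $u_X^{N+j}$ therefore generate all monomials of degree $N'=2^ha(N+j)$. For every $|\alpha|=N'$, some operator of order at most $N$ then sends $F$ to $2^{v'}t^\alpha F'$.

*Euler's identity.* If $d$ is the degree of $F'$, then

$$\sum_{|\alpha|=N'}\partial^{[\alpha]}(t^\alpha F')=\binom{d+h+N'-1}{N'}F'.\tag{11}$$

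On monomials this is Vandermonde's identity. It therefore holds as an identity between operators, with $d$ replaced by the Euler operator, and so it holds on homogeneous rational functions.

Take $\Gamma_h$ large enough that $2^hj+h+N+N'<\Gamma_hj$ for all $j\geq1$. Condition (9) for the whole space then gives $h+N'<|d|$ and $|d|+h+N'\le2J$. The binomial coefficient in (11) is thus nonzero. By Kummer's theorem, its 2-adic valuation is at most $\log_2(2J)$.

Combining (11) with the preceding step and dividing by the odd part of the coefficient gives $\mathcal P$. Its order is at most $N+N'$, and $v\le v'+\log_2(2J)\le h(h+\log_2J)$. ∎

#### Proof of the No-Go Theorem

We may assume that $k$ is large. Return to the forms in (5), and let

$$\mathcal K=\sum_{i=1}^hB\big[(\Delta/f_i)^{-1}\big].$$

This module is preserved by all our operators. For $g\in B$, the fraction $g/\Delta^x$ lies in $\mathcal K$ exactly when $g\Delta^j\in I_{x+j}$ for some $j$. By regularity, this is equivalent to $g\in I_x$. Since $B/I_x$ is free over $\mathbb Z/2^\beta$, Lemma 4 gives

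$$2^{\beta-1}\,w^{D\rho-1}/\Delta^{\rho+1}\notin\mathcal K.\tag{12}$$

We shall choose $\beta=O_r(\log^2k)$. Write $\Gamma=\Gamma_h$ and define

$$x_0=k-\beta,\qquad a=x_0-\Gamma\beta\ge0,\qquad G_x=\frac{w^{(D-1)x+a}}{\Delta^x}.$$

Suppose there is a comparator with $2q$ outputs, where

$$q=(D+1)k-(D+\Gamma+1)\beta.\tag{13}$$

Then $w^{q-k}\Pi^\beta/\Delta^k=G_{x_0}$, so Lemma 3 gives $G_{x_0}\in\mathcal K$.

For $x\ge x_0$, the exponent sums of $G_x$ in (9) are as follows.

- On the whole space, the sum is $-(x-a)$.
- On a nonzero subspace not containing $\sigma$, the sum is at most $-x$.
- On a subspace of dimension $i<h$ containing $\sigma$, the sum is $(2^h-2^i-1)x+a\ge x$.

All their absolute values lie between $x-a$ and $2^hx$. Lemma 5 therefore applies with $j=\lfloor(x-a)/\Gamma\rfloor\ge\beta$. For $x\le x'\le x+j$, the function $G_{x'}$ is a polynomial multiple of $G_x\Pi^{-j}$. Hence

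$$2^uG_x\in\mathcal K\ \Longrightarrow\ 2^{u+v}G_{x'}\in\mathcal K,\qquad v=O_r(\log x).$$

Let $\rho$ be the least power of two with $\rho\ge k+D$. A full step multiplies $x-a$ by at least $1+1/(2\Gamma)$, so we reach $x=\rho+1$ in $O_r(\log k)$ steps. Thus $2^uG_{\rho+1}\in\mathcal K$ with $u\le C\log^2k$. The constant $C$ depends on $r$ but not on $\beta$.

Choose $\beta=\lfloor C\log^2k\rfloor+1$. Since $(D-1)(\rho+1)+a\le D\rho-1$, the function in (12) is a polynomial multiple of $2^uG_{\rho+1}$. This is a contradiction.

There is consequently no comparator with $2q$ outputs, and hence none with fewer. As $D+1=2^{r+1}-1$, equation (13) proves Theorem 2. ∎

#### Consequences for Translations

**Proof of the lower bound in Theorem 1:** Let $A\cong(\mathbb Z/2)^r$ consist of the elements of $G$ of order at most two. The indicator function of $A$, placed in every channel, has stabilizer exactly $A$. On a small ball around this image, two points are $G$-equivalent exactly when they are $A$-equivalent. The ball is $A$-homeomorphic to $V$, so $e(G,V)\ge\operatorname{cmp}(A,V)$.

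Each character of $A$ occurs $n/2^r$ times in $V$. Apply Theorem 2 with $k=\lfloor n/2^{r+1}\rfloor$. ∎

**Corollary:** Let the torus $(\mathbb R/2\pi\mathbb Z)^m$ act by translation on the real trigonometric polynomials with frequencies in $[-b,b]^m$, so that $n=(2b+1)^m$. For fixed $m$ and $b\to\infty$, every lossless preprocessor has at least $(2-2^{-m}-o(1))n$ outputs.

**Proof:** The image $\sum_i\cos 2\xi_i$ has stabilizer $A=\{0,\pi\}^m$. The normal space to its orbit contains each character of $A$ at least $b^m-m$ times. By the slice theorem, a lossless preprocessor restricts to one for $A$ on a small normal ball. Apply Theorem 2. ∎

### The General Construction

A real vector bundle $\xi$ over a complex $Y$ has a stable cohomotopy Euler class $\gamma(\xi):Y^{-\xi}\to S^0$, defined on the Thom spectrum of $-\xi$. We use two standard facts about it.

**(c)** A nowhere-zero section makes $\gamma(\xi)$ vanish. The converse holds if $Y$ is a finite complex with $\dim Y<2\operatorname{rank}\xi-2$ (see M.C. Crabb and I.M. James, *Fibrewise Homotopy Theory*, Springer, 1998, Part II, Section 4).

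**(d)** If $\gamma(\xi)$ vanishes on a $q$-sheeted cover, then it vanishes after localization at any prime not dividing $q$. Indeed, the transfer followed by the projection multiplies the homology of $Y^{-\xi}$ by $q$, so this composite is an equivalence at such a prime.

#### Translations of Odd Order

The first step is in the spirit of E. Rees, Embedding odd torsion manifolds, *Bull. London Math. Soc.* 3, 1971.

**Lemma 6:** If $G=P\times O$ is finite and $|O|$ is odd, then $\operatorname{cmp}(G,V)\le\max(\operatorname{cmp}(P,V),\,n+2)$.

**Proof:** Call the right side $M$. Put $Y=U(G,V)/(P\times P)$ and $W=(O\times O)\rtimes\mathbb Z/2$, where the last factor exchanges the images. The stabilizers of $W$ on $Y$ lie in $O\times O$, because the two images are inequivalent.

Let $\xi$ be $M$ copies of the sign line bundle on $Y/W$. Its nowhere-zero sections are the comparators for $G$. The base is semialgebraic, so it has the homotopy type of a finite complex of dimension at most $2n<2M-2$. By (c), it suffices to show that $\gamma(\xi)$ vanishes at each prime.

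At odd primes, apply (d) to the double cover that trivializes $\xi$.

At the prime two, the map $Y_{hW}\to Y/W$ induces an equivalence of Thom spectra, since the stabilizers have odd order. The comparator for $P$ gives a section on the odd-degree cover $Y_{h\mathbb Z/2}\to Y_{hW}$, and (d) applies again. ∎

#### Halving the Dimension

The next lemma follows the method of S. Stolz, The level of real projective spaces, *Comment. Math. Helv.* 64, 1989, which treats the group of order four. A version for larger groups, with additive loss proportional to the group order, is Proposition 6.3 of M.C. Crabb, *A Borsuk–Ulam theorem for cyclic $p$-groups*, arXiv:2211.08087. We need a logarithmic loss.

**Lemma 7:** Let $L$ be the standard complex character of $\mathbb Z/2^j$. If $2k\ge b+j+2$, there is an equivariant map $S(bL)\to S(kL^{\otimes2})$.

**Proof:** If $k\ge b$, square the coordinates and normalize. We may therefore assume $k<b$, which forces $k>j+2$.

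We seek a nowhere-zero section of $\xi=kL^{\otimes 2}$ over the lens space $Y=S(bL)/(\mathbb Z/2^j)$. The dimension condition in (c) holds. By (d), the class $\gamma(\xi)$ vanishes at odd primes.

At two, $\gamma(\xi)$ factors through $k$ successive maps of Thom spectra, one for each summand of $\xi$. On cohomology, each of these multiplies by $c_1(L^{\otimes2})=2c_1(L)$, which is zero modulo two. Hence $\gamma(\xi)$ lifts to stage $F_k$ of the minimal Adams tower of the 2-complete sphere.

Adams's vanishing theorem says that the Adams $E_2$-term of the sphere is zero in filtration $s$ and stem $i$ whenever $0<i<2s-3$ (see J.F. Adams, *Proc. Cambridge Philos. Soc.* 62, 1966). Thus $\pi_iF_s=0$ in this range. Moreover, $F_s$ is connective, $\pi_0F_s=\mathbb Z_2$, and the tower maps multiply $\pi_0$ by two.

The cells of $Y^{-\xi}$ have dimension at most $2b-1-2k<2(k-j)-3$. A map $Y^{-\xi}\to F_{k-j}$ is therefore determined by its class in $H^{2k}(Y;\mathbb Z_2)=\mathbb Z/2^j$. For a map that comes from $F_k$, this class is divisible by $2^j$ and so is zero. Hence $\gamma(\xi)=0$. ∎

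From now on, $P$ is the Sylow 2-subgroup of the group in Theorem 1. It is a product of $r$ cyclic groups. Let $A$ be its subgroup of elements of order at most two, and put $\bar P=P/A$. Write $\epsilon_n=\sqrt{n\log n}$.

**Lemma 8:** A finite free $P$-complex of dimension $d\le n$ maps equivariantly to a finite free $\bar P$-complex of dimension at most $d/2+O_r(\epsilon_n)$.

**Proof:** Put $b=\lceil\epsilon_n\rceil$ and $k=\lceil(b+\log_2n+2)/2\rceil$. Let $L_i$ be the standard character of the $i$-th factor of $P$. Joining copies of the map in Lemma 7 gives a map

$$S(\infty L_i)\to S(\infty L_i^{\otimes2})$$

that carries $S(abL_i)$ into $S(akL_i^{\otimes2})$ for every $a$. The group $\bar P$ acts freely on the product of the targets.

The given complex maps equivariantly into the $d$-skeleton of the contractible complex $\prod_iS(\infty L_i)$, with its standard cells. A product cell of dimensions $d_1,\dots,d_r$ lies in $\prod_iS(a_ibL_i)$, where $a_i=\lfloor d_i/2b\rfloor+1$. Its image lies in a subcomplex of dimension at most

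$$2k\sum_i a_i\le dk/b+2kr=d/2+O_r(\epsilon_n).\qquad∎$$

#### Aligning Two Images

Decompose $V=V'\oplus V''$, where $V''$ is the subspace fixed by $A$. The dimensions are $n''=n/2^r$ and $n'=n-n''$. Write $x=(x',x'')$.

We now construct a low-dimensional summary of $x'$. It either fixes the position of the image modulo $A$, or records $x'$ completely modulo $A$.

**Lemma 9:** Suppose $P\ne A$, and let $\Sigma\subset V'$ be the union of the fixed subspaces of the elements of $P\setminus A$. There is a continuous semialgebraic equivariant map $\varphi$ from $V'$ to an orthogonal representation of $\bar P$ such that:

1. If $x'\notin\Sigma$, then $\varphi(x')$ has trivial stabilizer in $\bar P$.
2. If $x'\in\Sigma$ and $\varphi(y')=\varphi(x')$, then $y'\in Ax'$.
3. The image of $\varphi$ has dimension at most $n-\tfrac32n''+O_r(\epsilon_n)$.

**Proof:** A subgroup $H\le P$ fixes a subspace of $V$ of dimension $n/|H|$. Hence an element of order $o\ge4$ fixes a subspace of $V'$ of dimension $(n/o)(1-2^{1-r})$, and

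$$\dim\Sigma\le n/4-n''/2.\tag{14}$$

An element of order two fixes a subspace of $V'$ of dimension $s=n/2-n''$.

Triangulate $S(V')$ equivariantly, with the fixed sets as subcomplexes. After subdivision, $V'\setminus\Sigma$ retracts equivariantly onto a finite subcomplex $Y$. All stabilizers on $Y$ lie in $A$, and its non-free points lie in the skeleton $Y^{(s)}$.

Let $Y^*$ be spanned, in the barycentric subdivision of $Y$, by the barycenters of simplices of dimension greater than $s$. Then $Y$ embeds in the join $Y^{(s)}*Y^*$. The complex $Y^*$ is free and has dimension at most $n'-s=n/2$.

Map $Y^{(s)}$ to the free $\bar P$-complex $Y^{(s)}/A$, and apply Lemma 8 to $Y^*$. Taking the join gives an equivariant map $\theta$ from $V'\setminus\Sigma$ to a finite free $\bar P$-complex $Z$ with

$$\dim Z\le s+n/4+O_r(\epsilon_n)=3n/4-n''+O_r(\epsilon_n).\tag{15}$$

By equivariant simplicial approximation, we may take $\theta$ semialgebraic.

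There is also an equivariant semialgebraic retraction $\pi:V'\to\Sigma$. To obtain it, retract a neighborhood of $\Sigma\cap S(V')$ onto that set, scale the result to zero toward the edge of the neighborhood, and extend homogeneously.

Realize $\Sigma/A$ and $Z$ in orthogonal representations of $\bar P$, with $0\notin Z$. Put

$$\varphi(x')=\big(A\pi(x'),\ \operatorname{dist}(x',\Sigma)\,\theta(x')\big),$$

where the second entry is zero on $\Sigma$. Property 1 holds because $Z$ is free. Property 2 holds because the second entry vanishes only on $\Sigma$. Adding (14) and (15), and one dimension for the distance, gives property 3. ∎

**Lemma 10:** $\operatorname{cmp}(P,V)\le 2n-n''+O_r(\epsilon_n)$.

**Proof:** If $P=A$, then $V/P=(V'/A)\times V''$, and $V'/A$ embeds in $\mathbb R^{2n'+1}$ by general position. So assume $P\ne A$.

We map each inequivalent pair to another inequivalent pair, in such a way that the image has small dimension. When the summaries of $x$ and $y$ are far apart, we keep only the summaries. When they are close, they align the two images, and we can discard the midpoint of $x''$ and $y''$.

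*The map.* For $(x,y)\in U(P,V)$, put $z=\varphi(x')$ and $\tilde z=\varphi(y')$. Define

$$\tau=\min_{g\in\bar P}\big|(z,x'')-g(\tilde z,y'')\big|,\qquad \omega=\min_{1\ne g\in\bar P}\min\big(|gz-z|,\,|g\tilde z-\tilde z|\big).$$

Suppose $\tau=0$. Then neither $x'$ nor $y'$ lies in $\Sigma$, since otherwise property 2 would give $x\in Py$. Property 1 then gives $\omega>0$. Hence $\kappa=\tau/\omega\in[0,\infty]$ is well defined and continuous. It is symmetric and invariant in each argument.

Where $\kappa<1/2$, exactly one $g\in\bar P$ satisfies $|z-g\tilde z|<\omega/2$, and this $g$ is locally constant. There we put $\mu=(x''+gy'')/2$.

Let $\lambda$ be a piecewise linear function of $\kappa$ that equals $1$ for $\kappa\le1/4$ and $0$ for $\kappa\ge1/3$. Let $\eta=\max(0,\tfrac14-\kappa)$. Define

$$\Theta(x,y)=\big(\varphi(x'),\ \eta x',\ x''-\lambda\mu\big).\tag{16}$$

This map is continuous and semialgebraic, and $\Theta(px,p'y)=p\,\Theta(x,y)$ for $p,p'\in P$. Exchanging the images gives

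$$\Theta(y,x)=\big(\varphi(y'),\ \eta y',\ y''-\lambda g^{-1}\mu\big).$$

*Inequivalence is preserved.* Suppose that $\Theta(x,y)=p\,\Theta(y,x)$ for some $p\in P$. The first entries give $z=p\tilde z$. If $\lambda\ne0$, uniqueness of the alignment shows that $p$ maps to $g$ in $\bar P$. Whether or not $\lambda$ vanishes, the third entries therefore give $x''=py''$.

It follows that $\tau=0$ and $\eta=1/4$. The second entries now give $x'=py'$. Thus $x=py$, a contradiction.

*The dimension of the image.* Consider the set of pairs $(\Theta(x,y),\Theta(y,x))$. The part with $\eta=0$ has dimension at most

$$2\big(\dim\varphi(V')+n''\big)\le 2n-n''+O_r(\epsilon_n).$$

Where $\eta>0$, we have $\lambda=1$. The pair is then determined by $x'$, $y'$, $\eta$, the element $g$, and the difference $x''-gy''$. This part has dimension at most

$$2n'+1+n''=2n-n''+1.$$

Modulo $P\times P$, the set of pairs is therefore semialgebraic of dimension $d\le2n-n''+O_r(\epsilon_n)$, and exchange acts freely on it. It has an odd map to $S^d$, obtained by triangulating equivariantly and extending over successive skeleta. The composite is a comparator with $d+1$ outputs. ∎

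**Proof of the upper bound in Theorem 1:** Lemmas 10 and 6 give

$$\operatorname{cmp}(G,V)\le(2-2^{-r})n+O_r(\sqrt{n\log n}).$$

Since $2-2^{-r}\ge3/2$, Lemma 1 gives the required piecewise linear preprocessor. ∎

### Illustrative Application

Consider a recognizer that applies a continuous invariant preprocessor $\Phi$ and then a strictly positive definite kernel, such as a Gaussian. It can fit every labeling of finitely many pairwise inequivalent images exactly when $\Phi$ is lossless. Theorem 1 therefore gives the smallest input size for the kernel stage of such a recognizer.

| Cyclic array with $n$ entries | Outputs needed, to leading order |
|---|---|
| Signal of even length | $3n/2$ |
| Planar image, exactly one side even | $3n/2$ |
| Planar image, both sides even | $7n/4$ |
| Volume, all three sides even | $15n/8$ |

These statements are asymptotic. We have not computed $C_r$, so they give no numerical value for a particular small image. The construction also gives no bound on the number of linear pieces or on the cost of evaluating $\Phi$.

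## Claims

The following have been proved.

1. For whole-pixel cyclic translations of an array with exactly $r\ge1$ even sides and any number of channels, every continuous lossless preprocessor has at least $(2-2^{-r})n-O_r(\log^2n)$ outputs.

2. In the setting of claim 1, some piecewise linear lossless preprocessor has at most $(2-2^{-r})n+O_r(\sqrt{n\log n})$ outputs.

3. For continuous translations of periodic images band-limited to a cube of frequencies, in fixed dimension $m$, every continuous lossless preprocessor has at least $(2-2^{-m}-o(1))n$ outputs. At large bandwidth it must therefore enlarge the data. A matching upper bound for this case is not claimed.
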